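\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of a Corrected Stability Theorem for Extremum Seeking Under Denial-of-Service Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networked extremum seeking control (ESC) receives no new measurements during denial-of-service (DoS) attacks. Teixeira, Coutinho, Oliveira, and Krstic recently stated that, for a scalar quadratic map and a small sampling period, a hold-based scheme converges practically exponentially for every attack fraction below one. As printed, that theorem is false, even without attacks. This paper gives a short, self-contained proof of a corrected version. We remove a misprint from the update law, take the initial error in a prescribed bounded set, and fix the dither frequency above an attack-independent threshold before making the sampling period small. Both claimed inequalities then hold, with the original rate and prefactors, for every admissible attack. The proof is one change of variable and one induction, with no averaging theorem or switched Lyapunov analysis. The same estimate gives the corresponding result for Bernoulli attacks, with a frequency threshold that depends on the required accuracy. Counterexamples show that none of the corrections can be omitted from the deterministic theorem.
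\end{abstract}

\section{Introduction}
\label{sec:introduction}

A feedback loop closed over a network can be opened by anyone able to block its packets. Such denial-of-service (DoS) attacks are commonly modeled by a bound on their average duration~\cite{depersis}, and a common response is to hold the last value received. Extremum seeking control (ESC) adds a difficulty. It estimates the gradient of an unknown map by correlating the output with a periodic dither~\cite{krstic,choi}, and lost packets can distort that correlation.

Teixeira, Coutinho, Oliveira, and Krstic~\cite{source} studied this problem in discrete time. Their main result, Theorem~1 of~\cite{source}, asserts that for every attack fraction $\nu<1$ and every sufficiently small sampling period $h$,
\begin{align}
|\theta[k]-\theta^*| &\le \rho e^{\lambda k/2}|\theta[0]-\theta^*|+\mathcal{O}(a+h), \label{eq:claim1}\\
|y[k]-f^*| &\le 2\rho^2e^{\lambda k}|y[0]-f^*|+\mathcal{O}(a^2+h^2). \label{eq:claim2}
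\end{align}
Here $(\theta^*,f^*)$ is the extremum, $a$ is the dither amplitude, and $\rho,\lambda$ are recalled in~\eqref{eq:rates}. Their proof averages the two communication modes separately, analyzes the resulting switched system, and returns to the actual loop through an averaging theorem.

The last step, \cite[Eq.~(47)]{source}, is not valid. If the dither frequency $\omega$ is fixed, decreasing $h$ does not make the dither faster than the estimate. If instead $\omega h$ is fixed, the attack can switch as fast as the dither and cannot be frozen during averaging. We show that the conclusion itself fails in both cases. The printed statement therefore cannot be proved, and our aim is a short proof of \eqref{eq:claim1}--\eqref{eq:claim2} under corrected hypotheses.

The closest earlier result is due to Jbara, Fridman, and Yang~\cite[Theorem~2]{jbara}, who prove practical stability of multivariable discrete-time ESC under unknown bounded time-varying delays. They choose a dither that is slow relative to the delay and fast relative to the estimate, and they apply the delay-free transformation of~\cite{katz}; see also~\cite{yang} for an earlier constructive analysis. A held sample is a delayed sample, and the stability mechanism used below is theirs. The change of variable is the classical near-identity transformation of averaging theory, used in discrete time in~\cite{bai}. For the scalar problem, we replace the four weighted period sums of~\cite{jbara} by one plain partial sum of the vector field. This sum is bounded by a geometric series and needs no integer period. It also vanishes at $k=0$, so no separate initial interval arises. Finally, the idea of pausing the dither during outages, used in Section~\ref{sec:synchronized}, is due to Labar, Ebenbauer, and Marconi~\cite{labar}.

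For scalar quadratic maps and initial errors in a prescribed bounded set, our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:claim1}--\eqref{eq:claim2} for the hold-based loop defined in~\cite{source}, for every $\nu<1$, when $\omega$ exceeds an attack-independent threshold and $h$ is then taken small (Theorem~\ref{thm:det}). The proof is short because, in this regime, the estimate tracks the \emph{attack-free} average system, so there is no switching to analyze.
\item From the same estimate we obtain the conclusions of \cite[Theorem~2]{source} for Bernoulli attacks, provided that $\omega$ is large in terms of the required accuracy (Theorem~\ref{thm:prob}).
\item We show that a dither-synchronized attack defeats the hold-based loop when $\omega h=\pi/3$ (Proposition~\ref{prop:sync}). If the dither and the estimate are paused during outages, \eqref{eq:claim1}--\eqref{eq:claim2} hold for every fixed $\omega h\in(0,\pi/2]$ and all small $h$ (Theorem~\ref{thm:pause}).
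\item We show that the frequency threshold is needed even without attacks, and that it does not rescue the misprinted update law (Propositions~\ref{prop:slow} and~\ref{prop:misprint}).
\end{itemize}

Section~\ref{sec:problem} describes the loop. Sections~\ref{sec:det} and~\ref{sec:prob} treat deterministic and probabilistic attacks. Section~\ref{sec:synchronized} concerns synchronized attacks, Section~\ref{sec:examples} gives the remaining counterexamples, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} Time indices range over $\mathbb{N}_0=\{0,1,\dots\}$, and empty sums are zero. A prime denotes differentiation with respect to $x$, and $\mathbb{P}$ denotes probability.

\section{Problem Formulation}
\label{sec:problem}

As in~\cite{source}, the map and the dither signals are
\begin{gather}
f(\theta)=f^*+\frac H2(\theta-\theta^*)^2,\\
S[k]=as_k,\quad M[k]=\frac2a s_k,\quad s_k=\sin(\omega hk),
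\end{gather}
with $a,\omega,h>0$. The period $T=2\pi/(\omega h)$ need not be an integer.

Let $\sigma[k]=1$ if the exchange at sample $k$ succeeds and $\sigma[k]=0$ otherwise. Attacks start at positive times, so $\sigma[0]=1$. The most recent successful sample is
\begin{equation}
\kappa(k)=\max\{j\le k:\sigma[j]=1\}.
\end{equation}
The controller computes $\theta[k]=\hat\theta[k]+S[k]$. Both channels hold their last received value. Hence the applied input is $\theta_a[k]=\theta[\kappa(k)]$, the output is $y[k]=f(\theta_a[k])$, and the received output is $y_a[k]=y[\kappa(k)]=y[k]$. The update law is
\begin{equation}\label{eq:update}
\hat\theta[k+1]=\hat\theta[k]-hKM[k]\,y_a[k].
\end{equation}
Write $x_k=\hat\theta[k]-\theta^*$ for the estimation error, which is $\tilde\theta[k]$ in~\cite{source}, and put $G(x)=(2K/a)f(\theta^*+x)$. Then
\begin{equation}\label{eq:loop}
x_{k+1}=x_k-hs_k\,G(\theta_a[k]-\theta^*),\quad x_0=\theta[0]-\theta^*.
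\end{equation}

Three inequivalent update laws appear in~\cite{source}. They differ by a factor $\gamma$ that multiplies the increment in~\eqref{eq:update} at lost samples. The architecture defined there, in Eqs.~(10)--(12) and~(17), has $\gamma=1$. Its Eq.~(13) has $\gamma=0$. Its Eqs.~(18)--(19), to which the printed theorems refer, have $\gamma=h$, because one factor $h$ remains after $h$ has been factored out of Eq.~(17). We regard this as a misprint and study $\gamma=1$, that is, \eqref{eq:loop}. The other two laws are examined in Proposition~\ref{prop:misprint}.

\begin{assumption}\label{as:basic}
$HK>0$, and $|x_0|\le R$ for a given $R>0$.
\end{assumption}

The sign condition is equivalent to $|1-hHK|<1$ for small $h$, which is \cite[Assumption~2]{source}. The radius $R$ is arbitrary, whereas the proof in~\cite{source} takes the initial error to be small. Throughout, $\mu=hHK$.

Output bounds will follow from input bounds. Since $(u+v)^2\le2u^2+2v^2$ and $|y[0]-f^*|=|H|x_0^2/2$, for every $r\ge0$,
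\begin{multline}\label{eq:output}
|\theta_a[k]-\theta^*|\le r|x_0|+3a\\
\Longrightarrow\quad |y[k]-f^*|\le2r^2|y[0]-f^*|+9|H|a^2.
\end{multline}

\section{Resilience Against Deterministic DoS Attacks}
\label{sec:det}

\subsection{Attack Model}

\begin{assumption}\label{as:duration}
There are $\eta\ge0$ and $\nu\in[0,1)$ such that, among any $m$ consecutive samples, at most $\eta+\nu m$ are lost.
\end{assumption}

This is \cite[Assumption~1]{source} with $\nu<1$. Apply it to a single outage and to the first $k$ samples. With $n_k=\sum_{j<k}\sigma[j]$, we obtain
\begin{equation}\label{eq:counts}
k-\kappa(k)\le\frac{\eta}{1-\nu},\qquad n_k\ge(1-\nu)k-\eta.
\end{equation}
The constants in \eqref{eq:claim1}--\eqref{eq:claim2} are
\begin{equation}\label{eq:rates}
\beta=(1-\mu)^2,\quad \rho=\beta^{-\eta/2},\quad \lambda=(1-\nu)\ln\beta.
\end{equation}

\subsection{Average Closed-Loop Behavior}

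Let $\omega h\le\pi/2$. The oscillating part of the attack-free vector field is
\begin{align}
\varphi_k(x)&=s_kG(x+as_k)-HKx \nonumber\\
&=\bigl(G(x)+\tfrac34HKa\bigr)\sin(\omega hk)-HKx\cos(2\omega hk)\nonumber\\
&\quad-\tfrac14HKa\sin(3\omega hk). \label{eq:phi}
\end{align}
For $m=1,2,3$ and any $k_1\le k_2$, the geometric series gives
\begin{equation}\label{eq:geometric}
h\Bigl|\sum_{j=k_1}^{k_2}e^{\mathrm{i}m\omega hj}\Bigr|
\le\frac{h}{\sin(m\omega h/2)}\le\frac{h}{\sin(\omega h/2)}\le\frac\pi\omega.
\end{equation}
Define $\Phi_k(x)=h\sum_{j<k}\varphi_j(x)$ and $I=[-R-2a,R+2a]$. By \eqref{eq:phi} and~\eqref{eq:geometric}, there is a constant $L\ge(1+a)(1+HK)$, depending only on $R,a,K,H,f^*$, such that
\begin{equation}\label{eq:L}
|G|,\,|G'|\le L,\qquad |\Phi_k|,\,|\Phi_k'|\le L/\omega\qquad\text{on } I
\end{equation}
for all $k$. Set
\begin{equation}\label{eq:constants}
C=\frac{5L^2}{HK}\ge5L,\qquad \omega^*=\frac{2C}{a}.
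\end{equation}
Neither constant depends on $\omega$, $h$, or the attack.

\begin{lemma}\label{lem:track}
Consider~\eqref{eq:loop} under Assumption~\ref{as:basic}, with $\omega h\le\pi/2$. Suppose that $k-\kappa(k)\le D$ for all $k\le n$, and that
\begin{equation}
\varepsilon:=\frac1\omega+\omega hD\le\frac aC.
\end{equation}
Then $0<\mu<1$ and, for all $k\le n$,
\begin{equation}\label{eq:track}
|x_k-(1-\mu)^kx_0|\le C\varepsilon,\qquad |\theta[k]-\theta_a[k]|\le C\varepsilon.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $\varepsilon\le a/(5L)\le1/5$, so $\omega\ge1$. Since $h\le\pi/(2\omega)\le2\varepsilon$, we also have $hL<a$ and $0<\mu\le hL/a<1$.

The first inequality in~\eqref{eq:track} is trivial at time $0$. Suppose that it holds up to some time $k\le n$, and let $j\le k$. Then $|x_j|\le R+a$, so $\theta[j]-\theta^*$ and $\theta_a[j]-\theta^*$ lie in $I$. By \eqref{eq:loop} and~\eqref{eq:L},
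\begin{equation}\label{eq:step}
|x_{j+1}-x_j|\le hL\le a,
\end{equation}
and in particular $x_{k+1}\in I$. The dither moves by at most $a\omega h$ per sample, so
\begin{equation}\label{eq:lag}
|\theta[j]-\theta_a[j]|\le D(hL+a\omega h)\le2L\varepsilon.
\end{equation}
This gives the second inequality in~\eqref{eq:track} up to time $k$. It also allows us to write~\eqref{eq:loop} as
\begin{equation*}
x_{j+1}=(1-\mu)x_j-h\varphi_j(x_j)+hd_j,\qquad |d_j|\le2L^2\varepsilon,
\end{equation*}
where $d_j=s_j\bigl[G(\theta[j]-\theta^*)-G(\theta_a[j]-\theta^*)\bigr]$.

Put $z_j=x_j+\Phi_j(x_j)$, so that $z_0=x_0$. Because $\Phi_{j+1}=\Phi_j+h\varphi_j$, the oscillating term cancels:
\begin{align}
z_{j+1}-(1-\mu)z_j&=\mu\Phi_j(x_j)+hd_j\nonumber\\
&\quad+\bigl[\Phi_{j+1}(x_{j+1})-\Phi_{j+1}(x_j)\bigr]. \label{eq:z}
\end{align}
By \eqref{eq:L} and~\eqref{eq:step}, the three terms on the right have magnitudes at most $hL^2\varepsilon$, $2hL^2\varepsilon$, and $hL^2\varepsilon$. Iterating~\eqref{eq:z} over $j=0,\dots,k$, and using $|x_{k+1}-z_{k+1}|\le L\varepsilon$, we get
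\begin{equation*}
|x_{k+1}-(1-\mu)^{k+1}x_0|\le\frac{4hL^2\varepsilon}{\mu}+L\varepsilon\le C\varepsilon.
\end{equation*}
This completes the induction.
\end{IEEEproof}

\subsection{Stability Analysis}

The following is the corrected form of \cite[Theorem~1]{source}.

\begin{theorem}\label{thm:det}
Consider the hold-based loop~\eqref{eq:loop} under Assumptions~\ref{as:basic} and~\ref{as:duration}. Let $\omega\ge\omega^*$, and let $h>0$ be so small that
\begin{equation}\label{eq:small}
\omega h\le\frac\pi2,\qquad \omega h\,\eta\le\frac{1-\nu}{\omega^*}.
\end{equation}
Then the switched average system $x^{\rm av}_{k+1}=(1-\sigma[k]\mu)x^{\rm av}_k$ of~\cite{source} is exponentially stable, and the actual loop satisfies, for all $k\in\mathbb{N}_0$,
\begin{align}
|\theta[k]-\theta^*|&\le\rho e^{\lambda k/2}|\theta[0]-\theta^*|+2a, \label{eq:main1}\\
|y[k]-f^*|&\le2\rho^2e^{\lambda k}|y[0]-f^*|+9|H|a^2. \label{eq:main2}
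\end{align}
In particular, \eqref{eq:claim1}--\eqref{eq:claim2} hold with constants independent of $a$, $h$, and the attack.
\end{theorem}

\begin{IEEEproof}
Take $D=\eta/(1-\nu)$. Then $\varepsilon\le2/\omega^*=a/C$, so by~\eqref{eq:counts}, Lemma~\ref{lem:track} applies for every $n$. It gives
\begin{align}
|\theta[k]-\theta^*|&\le(1-\mu)^k|x_0|+2a, \label{eq:free1}\\
|\theta_a[k]-\theta^*|&\le(1-\mu)^k|x_0|+3a. \label{eq:free2}
\end{align}
By \eqref{eq:counts} and~\eqref{eq:rates},
\begin{equation}\label{eq:envelope}
(1-\mu)^k\le(1-\mu)^{n_k}\le(1-\mu)^{(1-\nu)k-\eta}=\rho e^{\lambda k/2}.
\end{equation}
Thus \eqref{eq:free1} gives~\eqref{eq:main1}, and \eqref{eq:free2} with~\eqref{eq:output} gives~\eqref{eq:main2}. Finally, $x^{\rm av}_k=(1-\mu)^{n_k}x^{\rm av}_0$ and $\lambda<0$, so \eqref{eq:envelope} also proves exponential stability of the switched average system.
\end{IEEEproof}

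The bounds \eqref{eq:free1}--\eqref{eq:free2} are stronger than required, since their rate does not involve $\eta$ or $\nu$. In this regime the attack restricts the sampling period through~\eqref{eq:small} but does not slow the convergence. The theorem also covers a fixed period $T$ and all small $h$, provided that $T\ge\max\{4,\,2\pi\omega^*\eta/(1-\nu)\}$.

\section{Resilience Against Probabilistic DoS Attacks}
\label{sec:prob}

\subsection{Attack Model}

\begin{assumption}\label{as:bernoulli}
The samples $k\ge1$ are lost independently, each with probability $p\in[0,1)$.
\end{assumption}

\subsection{Stability Analysis}

Following~\cite{source}, let $\alpha=(1-(1-p)\mu)^2$ and
\begin{equation}
\tau_h^\delta=\inf\{k:|x_k|>\alpha^{k/2}|x_0|+\delta\}.
\end{equation}

\begin{theorem}\label{thm:prob}
Consider~\eqref{eq:loop} under Assumptions~\ref{as:basic} and~\ref{as:bernoulli}. Fix $\delta\in(0,a]$ and $\omega\ge a\omega^*/\delta$. Then
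\begin{equation}\label{eq:exit}
\lim_{h\to0}h\,\tau_h^\delta=+\infty\quad\text{almost surely}.
\end{equation}
Moreover, if $\omega h\le\pi/2$, then for all $k<\tau_h^\delta$,
\begin{equation}\label{eq:prob_y}
|y[k]-f^*|\le2\alpha^k|y[0]-f^*|+9|H|a^2.
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Exit time.} The probabilities $\mathbb{P}\{k-\kappa(k)>\sqrt k\}\le p^{\sqrt k}$, $k\ge1$, are summable. By the Borel--Cantelli lemma, almost surely there is a finite $D_0$ with $k-\kappa(k)\le D_0+\sqrt k$ for all $k$. Fix such a realization and any $N>0$. Take $n=\lfloor N/h\rfloor$ and $D=D_0+\sqrt n$. As $h\to0$, we have $\varepsilon\to1/\omega\le\delta/(2C)$, so $C\varepsilon\le\delta\le a$ for all small $h$. Lemma~\ref{lem:track} and $1-\mu\le\sqrt\alpha$ then give $\tau_h^\delta>N/h$. This proves~\eqref{eq:exit}.

\emph{Output.} Since $\omega\ge\omega^*$ and $\omega h\le\pi/2$, we have $0<\mu<1$ as in Lemma~\ref{lem:track}, and hence $\alpha<1$. Let $k<\tau_h^\delta$ and $\kappa=\kappa(k)$. Then $|x_\kappa|\le R+a$. The applied input is constant from time $\kappa$ to time $k$, so \eqref{eq:loop}, \eqref{eq:geometric}, and~\eqref{eq:L} give $|x_k-x_\kappa|\le\pi L/\omega\le a$. Therefore
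\begin{equation*}
|\theta_a[k]-\theta^*|\le|x_k|+2a\le\alpha^{k/2}|x_0|+3a,
\end{equation*}
and \eqref{eq:output} yields~\eqref{eq:prob_y}.
\end{IEEEproof}

By~\eqref{eq:exit}, $\tau_h^\delta\to\infty$ almost surely and $\mathbb{P}\{\tau_h^\delta>N/h\}\to1$ for each $N$. Together with~\eqref{eq:prob_y}, these are the four conclusions of \cite[Theorem~2]{source}, under the hypotheses stated here.

\section{Dither-Synchronized DoS Attacks}
\label{sec:synchronized}

The second condition in~\eqref{eq:small} makes every outage short compared with the dither period. It holds automatically as $h\to0$ with $\omega$ fixed, but it cannot be omitted. All three propositions below use
\begin{equation}\label{eq:example}
f(\theta)=1+\theta^2,\qquad K>0,\qquad \theta[0]=\theta^*=0.
\end{equation}
For these data, \eqref{eq:claim1}--\eqref{eq:claim2} assert that $\theta[k]=\mathcal{O}(a+h)$ and $y[k]-1=\mathcal{O}(a^2+h^2)$, uniformly in $k$.

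\begin{proposition}\label{prop:sync}
Consider \eqref{eq:loop} and~\eqref{eq:example} with $\omega h=\pi/3$. Let $\sigma[k]=1$ exactly when $k\equiv0$ or $2\pmod 6$. This attack satisfies Assumption~\ref{as:duration} with $\eta=1$ and $\nu=2/3$, and for all $a,h>0$,
\begin{equation}
\sup_k y[k]>\frac{a^2}{4hK}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Four of every six consecutive samples are lost. Windows of lengths $1,\dots,5$ contain at most $1,2,3,3,4$ losses, respectively. This verifies Assumption~\ref{as:duration}.

With $r=\sqrt3/2$, one period of $s_k$ is $0,r,r,0,-r,-r$. Put $c=2hKr/a$ and $x=x_{6n}$. The output equals $f(x)$ at the first two samples of the period, over which $s_k$ sums to $r$. At the next four it equals $f(x+d)$, where $d=ar-cf(x)$, and there $s_k$ sums to $-r$. Hence
\begin{equation*}
x_{6n+6}=x-cf(x)+cf(x+d)=x+cd(2x+d).
\end{equation*}
Suppose that $y[k]\le a^2/(4hK)=ar/(2c)$ for all $k$. Then $d\ge ar/2$ in every period. Starting from $x_0=0$, induction gives $x_{6n}\ge nca^2r^2/4$. So $y[6n]=1+x_{6n}^2$ is unbounded, a contradiction.
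\end{IEEEproof}

Thus, for fixed $a$, a trajectory starting at the optimizer makes arbitrarily large excursions as $h\to0$, although $\omega\to\infty$. Holding the transmitted signals does not protect against every synchronized attack.

The remedy of~\cite{labar} is to stop both the dither and the estimate during outages. With $\sigma[k]$ known from acknowledgments, its discrete-time form is
\begin{equation}\label{eq:paused}
\begin{aligned}
\theta[k]&=\hat\theta[k]+S[n_k],\\
\hat\theta[k+1]&=\hat\theta[k]-hK\sigma[k]M[n_k]\,y[k],
\end{aligned}
\end{equation}
where $\theta_a[k]=\theta[\kappa(k)]$ and $y[k]=f(\theta_a[k])$ as before.

\begin{theorem}\label{thm:pause}
Consider the paused loop~\eqref{eq:paused} under Assumptions~\ref{as:basic} and~\ref{as:duration}. If $\omega\ge\omega^*$ and $\omega h\le\pi/2$, then \eqref{eq:main1}--\eqref{eq:main2} hold for all $k$. In particular, they hold for every fixed $T\ge4$ and all $h\le2\pi/(T\omega^*)$.
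\end{theorem}

\begin{IEEEproof}
Let $X_n$ be the attack-free solution of~\eqref{eq:loop} with $X_0=x_0$. A successful sample advances~\eqref{eq:paused} by one step of that recursion, and a lost sample changes neither $x_k$ nor $n_k$. Hence $x_k=X_{n_k}$. Lemma~\ref{lem:track} with $D=0$ and \eqref{eq:envelope} give $|x_k|\le\rho e^{\lambda k/2}|x_0|+a$, which implies~\eqref{eq:main1}. Since $n_k-n_{\kappa(k)}\in\{0,1\}$, the step bound~\eqref{eq:step} for $X_n$ gives $|\theta_a[k]-\theta^*|\le|x_k|+2a$. Now \eqref{eq:output} yields~\eqref{eq:main2}.
\end{IEEEproof}

\section{Further Counterexamples}
\label{sec:examples}

We now justify the other differences between Theorem~\ref{thm:det} and the printed statement in~\cite{source}.

\subsection{Operation With a Slow Dither}

\begin{proposition}\label{prop:slow}
Consider \eqref{eq:loop} and~\eqref{eq:example} without attacks. Fix $a\le1$ and $\omega\le K/(2a)$. Then $\sup_k|\theta[k]|\to\infty$ as $h\to0$.
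\end{proposition}

\begin{IEEEproof}
Otherwise $\theta[k]$ is bounded uniformly in $k$ along some sequence $h\to0$. Along that sequence, $x_{k+1}-x_k=\mathcal{O}(h)$ uniformly in $k$. Since $|x_k-\theta[k]|\le1$, we have $1+x_k^2\le3y[k]$. For $0\le k\le\pi/(\omega h)$ we have $s_k\ge0$, and Taylor's formula gives
\begin{equation*}
\arctan x_{k+1}-\arctan x_k\le-\frac{2K}{3a}hs_k+\mathcal{O}(h^2).
\end{equation*}
Sum over these $\mathcal{O}(1/h)$ indices. The left side exceeds $-\pi/2$, because $x_0=0$. Since $h\sum s_k\to2/\omega$, the right side tends to $-4K/(3a\omega)\le-8/3$. This is a contradiction.
\end{IEEEproof}

Without attacks, the three update laws of Section~\ref{sec:problem} coincide. Proposition~\ref{prop:slow} therefore refutes the printed theorem for each of them, even if the constants in \eqref{eq:claim1}--\eqref{eq:claim2} may depend on every parameter except $h$.

\subsection{Operation With the Other Update Laws}

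The next example covers $\gamma=0$ and, for $h\le1/2$, the printed value $\gamma=h$. It exploits the kind of correlation bias that \cite[Section~V]{source} identifies for a zero-input policy.

\begin{proposition}\label{prop:misprint}
Consider~\eqref{eq:example}, with the increment in~\eqref{eq:update} multiplied by $\gamma\in[0,1/2]$ at lost samples. Let $T$ be a multiple of $4$, and let sample $k$ be lost exactly when $k$ is odd and $s_k<0$. Then Assumption~\ref{as:duration} holds with $\eta=\nu=1/2$, and $\sup_k(y[k]-1)\ge1/4$ for all $a,h>0$.
\end{proposition}

\begin{IEEEproof}
No two consecutive samples are lost, which verifies Assumption~\ref{as:duration}. Let $\Omega=2\pi/T$ and $w_k=\sigma[k]+\gamma(1-\sigma[k])$. Over one period, the values of $s_k$ sum to $0$. Those at lost samples sum to $-1/\sin\Omega$, and the negative ones sum to $-\cot(\Omega/2)\ge-2/\sin\Omega$. If $Y=\sup_k(y[k]-1)<1/4$, then
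\begin{equation*}
\sum_{k=nT}^{(n+1)T-1}w_ks_ky[k]\ge\frac{1-\gamma-2Y}{\sin\Omega}>0\quad\text{for all } n.
\end{equation*}
The difference $x_{(n+1)T}-x_{nT}$ equals $-2hK/a$ times this sum, so $x_{nT}\to-\infty$. Then $y[nT]=1+x_{nT}^2$ is unbounded, a contradiction.
\end{IEEEproof}

Here one may take $a$ arbitrarily small, then $\omega\ge\omega^*$, and then $T$ large enough for~\eqref{eq:small}. Thus Theorem~\ref{thm:det} fails for both alternative laws.

\subsection{Effect of Large Initial Errors}

Without attacks and with $0<\omega h\le\pi/2$, \eqref{eq:loop} gives $x_1=x_0$ and $x_2=x_0-hs_1G(x_0+as_1)$. The latter grows quadratically in $x_0$. Hence no single tuning in this range satisfies~\eqref{eq:main1} for all initial errors, and the radius $R$ cannot be removed.

\section{Conclusion}
\label{sec:conclusion}

Theorem~1 of~\cite{source} is false as printed. For scalar quadratic maps and bounded initial errors, its two inequalities do hold for the intended hold-based loop, for every attack fraction below one, once the dither frequency is large and the sampling period is then small. The proof rests on the single identity~\eqref{eq:z}, which also handles Bernoulli attacks and the paused dither.

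The constants in~\eqref{eq:constants} are not optimized, and Theorem~\ref{thm:det} does not cover the attacks simulated in~\cite{source} with $\omega h=1$. Proposition~\ref{prop:sync} shows that some restriction on the ratio of outage length to dither period is unavoidable for the hold-based loop. We have not determined the sharp restriction.

\end{document}
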